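# Multi-View ICA with Sensor Noise: Learning the noise levels can bring separation down to chance

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive multiView ICA (AVICA) obtains a closed-form likelihood by placing the noise on the sources, and it learns one noise level per source and view. We ask what this likelihood estimates when the noise is in fact on the sensors. Up to a term logarithmic in the number of views, it reduces to a criterion that involves only the noise covariances. Take Gaussian mixing matrices, white sensor noise of any amplitude, and unconstrained view weights. As views are added, a randomly chosen output converges in law to a uniformly random mixture of the sources, even if the source densities are learned. With a fixed number of views, separation can fail however weak the noise. Adaptation is the cause: with frozen noise levels, the same likelihood recovers super-Gaussian sources as views are added. Lastly, we give a closed-form likelihood with full noise covariances. For super-Gaussian sources and arbitrary Gaussian noise, it attains the error of the best linear estimator to first order.

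## 1 Introduction

Group independent component analysis (ICA) looks for independent sources shared by several views, such as the subjects of a neuroimaging study. Modeling noise on the sensors leads to a likelihood that is expensive to evaluate (Moulines et al., 1997; Guo & Pagnoni, 2008). MultiView ICA (MVICA; Richard et al., 2020) avoids this by adding white noise of fixed variance to the sources. AVICA (Richard et al., 2021a) and its successor ShICA-ML (Richard et al., 2021b) learn a diagonal noise covariance for each view, so that cleaner views get more weight.

Sensors are noisy nonetheless, and after unmixing their noise is correlated across sources. One might expect this to be harmless when the noise is weak, or when there are enough views to average it out. Does AVICA recover the sources in these two favorable regimes?

We show that it can fail in both. Every view contributes a term to the likelihood that tries to diagonalize its noise, while the independence of the sources is counted only once. Even when the noise has no preferred direction on average, its fluctuations over $m$ views have size $\sqrt m$, and they decide the outcome. We make this precise with a non-asymptotic two-sided bound. We then prove that freezing the noise levels and learning full covariances both restore separation, and that the latter gives the optimal weights.

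## 2 AVICA with general Gaussian noise

**Notation** We write $|W|$ for $|\det W|$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The canonical basis vectors are $e_j$. Proofs are in the appendix.

### 2.1 Model and likelihood

The data follow

$$x^i=A^i(s+n^i),\qquad n^i\sim\mathcal N(0,N^i),\qquad i=1,\dots,m. \tag{1}$$

The $k\ge2$ sources are independent, centered and of unit variance. The $A^i$ are invertible, and the noises are independent of each other and of $s$. The *precision* $K^i=(N^i)^{-1}$ is any positive definite matrix, whereas AVICA assumes that it is diagonal. White sensor noise of variance $\varepsilon^2$ corresponds to $K^i=\varepsilon^{-2}A^{i\top}A^i$.

The parameter $\theta$ of AVICA consists of unmixing matrices $W^i$, weights $\lambda^i_j>0$ with $\sum_i(\lambda^i_j)^2=1$, and noise levels $v_j=\sigma_j^2/m>0$. Put $y^i=W^ix^i$ and $\tilde s_j=\sum_i(\lambda^i_j)^2y^i_j$. Given source densities $\delta_j$, the expected negative log-likelihood is, up to a constant,

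$$\begin{aligned}\mathcal L(\theta)={}&-\sum_i\log|W^i|-\sum_{i,j}\log\lambda^i_j+\sum_{i,j}\frac{(\lambda^i_j)^2}{2v_j}\mathbb E(y^i_j-\tilde s_j)^2\\&+\sum_j\Big[\frac{m-1}2\log v_j-\mathbb E\log\big(\delta_j*\mathcal N(0,v_j)\big)(\tilde s_j)\Big].\end{aligned} \tag{2}$$

AVICA takes $\delta_j=\delta=\frac12\mathcal N(0,\frac12)+\frac12\mathcal N(0,\frac32)$, and we write $\phi_v=-\log(\delta*\mathcal N(0,v))$. Its quasi-Newton version imposes a *floor* $(\lambda^i_j)^2\ge\mu^2$, where necessarily $\mu^2\le1/m$. Its EM version and ShICA-ML minimize (2) with $\mu=0$.

The estimate of source $j$ is a function of $\tilde s_j$ alone. Let $b_j$ be a unit vector such that $\mathbb E[\tilde s_js]\in\mathbb Rb_j$. It tells which mixture of the sources output $j$ contains:

$$\operatorname{corr}^2(\tilde s_j,s_l)\le b_{jl}^2. \tag{3}$$

Let $B(\theta)$ be the matrix with rows $b_j^\top$. It belongs to the compact space $\mathcal B$ of matrices with unit rows, taken up to the order and signs of the rows. Separation means $B(\theta)=I$.

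For positive semidefinite $\Omega$ and $K$, set $R=K(I+K)^{-1}$ and

$$\Delta(\Omega,K)=\tfrac12\log|I+K|+\tfrac12\operatorname{tr}\Omega-\operatorname{tr}h(R^{1/2}\Omega R^{1/2}),$$

where $h(t)=\max_{w>0}\big(\log w+\frac{1-w^2}2+w\sqrt t\big)$. This is a divergence: it is nonnegative and vanishes only at $\Omega=K$ (Lemma 1). Define

$$\mathcal C(B)=\Big\{\sum_jc_jb_jb_j^\top:c_j\ge0\Big\},\qquad d(B,K)=\min_{\Omega\in\mathcal C(B)}\Delta(\Omega,K),\qquad F_m(B)=\sum_id(B,K^i).$$

For invertible $B$, $d(B,K^i)$ vanishes exactly when $BN^iB^\top$ is diagonal. The law of the sources does not enter $F_m$. The following proposition shows that $F_m$ nevertheless governs the likelihood.

**Proposition 1 (The likelihood fits the noise).** *The additive constant in (2) can be chosen so that the following holds.*

*(i) For every $\theta$ and all densities $\delta_j$,*
$$\mathcal L(\theta)\ge F_m(B(\theta))-\frac k2\max_i\log|I+K^i|.$$

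*(ii) Let $B\in\mathcal B$, $c^i_j>0$ and $T_j=\sum_ic^i_j$. With $\delta_j=\delta$, there is a $\theta$ with weights $(\lambda^i_j)^2=c^i_j/T_j$ such that*
$$\mathcal L(\theta)\le\sum_i\Delta\Big(\sum_jc^i_jb_jb_j^\top,K^i\Big)+\frac12\sum_j\log(1+T_j)+2k.$$

### 2.2 Many views

We now draw the $K^i$ at random, and compute the loss and correlations given the $K^i$. The design is *isotropic* if the $K^i$ are i.i.d. copies of a positive definite matrix $K$ such that:

- $\mathbb E\|K\|^2<\infty$;
- $QKQ^\top$ has the law of $K$ for every orthogonal $Q$;
- the support of $K$ is the whole positive semidefinite cone.

The main example has i.i.d. standard normal entries in $A^i$, as in the simulations of Richard et al. (2021a), and white sensor noise of any variance $\varepsilon^2>0$.

An *approximate minimizer* is a measurable $\hat\theta_m$ with $\mathcal L(\hat\theta_m)\le\inf\mathcal L+o_P(\sqrt m)$, the infimum being taken under the floor. In Propositions 2 and 3, the $\delta_j$ may also be optimized, over any class of densities that contains $\delta$.

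**Proposition 2 (Separation at chance level).** *Assume an isotropic design and $\mu^2=o(m^{-3/2})$, for instance $\mu=0$. For any approximate minimizers, $B(\hat\theta_m)$ converges in law to a random $B^*$. The law of $B^*$ depends only on the law of $K$, and it is invariant under $B^*\mapsto B^*Q$ for every orthogonal $Q$.*

*Hence a randomly chosen row of $B(\hat\theta_m)$, with a random sign, converges in law to a uniform point $u$ on the sphere, and*
$$\limsup_{m\to\infty}\ \mathbb E\Big[\frac1k\sum_j\max_l\operatorname{corr}^2(\tilde s_j,s_l)\Big]\le\mathbb E\max_lu_l^2.$$

The right-hand side is the score of a random guess. It is equivalent to $2\log k/k$ for large $k$.

If the noise has preferred directions, the output follows them. This also holds for floors of order $1/m$, such as that of the MEG study of Richard et al. (2021a), where $m\mu^2\approx1/2$.

**Proposition 3 (Any mixture can be forced).** *Let $B_0\in\mathcal B$ be invertible, $0<\kappa<1$ and $c>0$. Let $K^i=B_0^\top\operatorname{diag}(c^i_1,\dots,c^i_k)B_0$, with the $c^i_j$ i.i.d. uniform on $[\kappa c,c]$. If $\mu^2\le\kappa/m$, then $B(\hat\theta_m)\to B_0$ in probability for any approximate minimizers.*

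With $B_0$ orthogonal, $c$ large and $\kappa$ near one, this noise is arbitrarily weak and arbitrarily close to white noise on the sources.

Both propositions extend to the empirical likelihood of $n$ i.i.d. samples when $\delta_j=\delta$, $\mathbb E\|s\|^4<\infty$ and $n/m^2\to\infty$ (Appendix B.4).

### 2.3 Vanishing noise

The next result fixes the number of views. It covers all stationary points, so it applies whatever the initialization and the floor.

**Proposition 4 (Weak noise does not help).** *Let $m\ge4$, $\delta_j=\delta$ and $N^i=\varepsilon^2N_0^i$. Assume that, for some $a\ne b$, the entries $(N_0^i)_{ab}$, $i=1,\dots,m$, are all positive or all negative. Consider parameters, with arbitrary weights, at which $\mathcal L$ is stationary in $(W^i)$ and $(v_j)$. Along no sequence $\varepsilon\to0$ can they satisfy $W^iA^i\to\Gamma$ for all $i$, with $\Gamma$ a scale and permutation matrix.*

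For white sensor noise, the hypothesis holds whenever the $A^i$ are close enough to a common invertible matrix whose columns are not orthogonal.

### 2.4 Frozen noise levels

We call the sources *super-Gaussian* if $s_l=\sqrt{\xi_l}\,\zeta_l$, where all the variables are independent, $\zeta_l$ is standard normal, and $\xi_l\ge0$ is non-constant with mean one. The Laplace law and $\delta$ are examples.

Freezing $\lambda^i_j=m^{-1/2}$ and $\sigma_j=1$ in (2), with $\delta_j=\delta$, gives the MVICA loss.

**Proposition 5 (MVICA separates the sources).** *Assume an isotropic design and super-Gaussian sources. Almost surely, global minimizers of the MVICA loss satisfy $\operatorname{corr}^2(\tilde s_j,s_j)\to1$ for all $j$ as $m\to\infty$, after reordering the outputs.*

On the same data, learning the noise levels thus turns perfect separation into a random guess.

### 2.5 A closed-form likelihood with full noise covariances

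Adaptive weights can be kept by making them matrices. Let $\Sigma^i$ be arbitrary positive definite parameters, and set
$$\bar\Sigma=\Big(\sum_i(\Sigma^i)^{-1}\Big)^{-1},\qquad\tilde s=\bar\Sigma\sum_i(\Sigma^i)^{-1}y^i.$$
We model the differences between views as Gaussian, and put the product density on $\tilde s$ itself. No integral is then needed, and the loss reads

$$\begin{aligned}\mathcal L_{\rm full}={}&\sum_i\Big[-\log|W^i|+\tfrac12\log|\Sigma^i|+\tfrac12\mathbb E\,(y^i-\tilde s)^\top(\Sigma^i)^{-1}(y^i-\tilde s)\Big]\\&-\tfrac12\log|\bar\Sigma|+\sum_j\mathbb E\phi_0(\tilde s_j).\end{aligned} \tag{4}$$

For diagonal $\Sigma^i$, this is (2) without the smoothing of $\delta$.

An oracle who knows the $A^i$ and $K^i$ would form the sufficient statistic
$$z=N\sum_iK^i(A^i)^{-1}x^i=s+\bar n,\qquad\bar n\sim\mathcal N(0,N),\qquad N=\Big(\sum_iK^i\Big)^{-1}.$$
The smallest value of $1-\operatorname{corr}^2(t,s_j)$ over linear functions $t$ of all the views is $\mathcal E_j=[(I+N^{-1})^{-1}]_{jj}=N_{jj}+O(\|N\|^2)$.

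**Proposition 6 (Oracle weights and first-order optimality).** *Assume super-Gaussian sources. There are $\eta,C>0$, depending only on the law of $s$, such that the following holds for all $m$ and all precisions with $\|N\|\le\eta$. The loss (4) has a global minimizer. Every global minimizer satisfies $\tilde s=Uz$ for an invertible $U$ and, after reordering the outputs,*
$$1-\operatorname{corr}^2(\tilde s_j,s_j)\le\mathcal E_j+C\|N\|^2\qquad\text{for all }j.$$

The condition on $N$ eventually holds in the settings of Propositions 2, 3 and 4.

## 3 Related work

Richard et al. (2020) show that the true unmixing matrices remain a stationary point of MVICA, up to scale, when the source density and the scalar noise level are wrong. They study sensor noise by simulation. Richard et al. (2021a) consider a wrong source density in AVICA. Richard et al. (2021b) prove that diverse noise levels identify even Gaussian sources. These theoretical results assume diagonal noise on the sources. Without that assumption, we find that the mechanism which identifies Gaussian sources overrides non-Gaussianity.

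The criterion $F_m$ is a relative of the joint diagonalization criterion of Pham (2001). The idea that random terms of total size $\sqrt m$ overwhelm a smaller ordering term goes back to Imry & Ma (1975). We make it rigorous here with a lemma of Kim & Pollard (1990).

Moment methods can estimate a mixing matrix under Gaussian sensor noise (Hyvärinen, 1999; Arora et al., 2012). Proposition 6 instead keeps a single closed-form likelihood, which also finds the weights. Splitting the data into non-Gaussian components and a Gaussian remainder is the approach of Risk et al. (2019). Our proof adapts the superadditive contrasts of Huber (1985) and Pham (2000), concavity arguments for super-Gaussian sources (Palmer & Makeig, 2012), and the stability analysis of Amari et al. (1997).

## Conclusion

With many views, the likelihood of AVICA and ShICA-ML selects its outputs from the noise covariances. Arbitrarily weak sensor noise can then bring separation down to chance. Learning full covariances removes the problem and keeps a closed form.

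The results have limits. We have not proved Proposition 2 for a floor of order $1/m$, although Propositions 3 and 4 exhibit failures in that case. Propositions 5 and 6 concern global minimizers of the expected loss and need super-Gaussian sources. We ran no experiments, so the size of the effect on real recordings remains to be measured.

## A Likelihood

### A.1 The noise criterion

Let $\psi(t)=t-1-\log t$, a nonnegative convex function. For $k\times k$ matrices $V,M$ with $V$ invertible, define
$$D(V,M;K)=\tfrac12\|V\|_F^2-\tfrac k2-\log|V|+\tfrac12\|VK^{1/2}-M\|_F^2.$$
If $V$ has rows $u_j^\top$, Hadamard's inequality and $\psi(t)\ge t/2-\log2$ give

$$D(V,M;K)\ge\tfrac12\sum_j\psi(\|u_j\|^2)\ge\tfrac14\|V\|_F^2-\tfrac k2\log2. \tag{5}$$

**Lemma 1.** *Let $K\succeq0$ and $L=k(1+\|K\|)$.*

*(a) $\Delta(M^\top M,K)=\min_VD(V,M;K)$. Moreover $\Delta(\Omega,K)\ge0$, with equality if and only if $\Omega=K$.*

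*(b) $\Delta(\cdot,K)$ is convex, strictly so if $K\succ0$. For $\Omega'\succeq0$, $\Delta(\Omega+\Omega',K)\le\Delta(\Omega,K)+\frac12\operatorname{tr}\Omega'$.*

*(c) The minimum defining $d(B,K)$ is attained with $\sum_jc_j\le L$. The function $d$ is continuous and at most $\frac12\log|I+K|$. It vanishes if and only if $K\in\mathcal C(B)$.*

*(d) $|d(B,K)-d(B',K)|\le2L\max_j\|b_j-b_j'\|$.*

*Proof.* (a) Substituting $V=T(I+K)^{-1/2}$ gives
$$D=\tfrac12\log|I+K|+\tfrac12\|M\|_F^2-\Big[\log|T|+\tfrac k2-\tfrac12\|T\|_F^2+\langle T,MR^{1/2}\rangle\Big].$$
By von Neumann's trace inequality, the bracket is maximized by a $T$ with the singular vectors of $MR^{1/2}$. Maximizing over each singular value gives $\operatorname{tr}h(R^{1/2}M^\top MR^{1/2})$. Next, $D\ge0$, with equality exactly when $V$ is orthogonal and $M=VK^{1/2}$. Such a $V$ exists exactly when $M^\top M=K$.

(b) We have $h(0)=0$ and $h'(t)=\frac14(1+\sqrt{1+4/t})$. So $h$ is increasing and strictly concave, and the trace function $\operatorname{tr}h$ inherits both properties.

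(c) Since $th'(t)\le(t+1)/2$ and $I-R=(I+K)^{-1}$,

$$\frac{\partial}{\partial t}\Delta(t\Omega,K)\Big|_{t=1}\ge\frac12\Big(\frac{\operatorname{tr}\Omega}{1+\|K\|}-k\Big). \tag{6}$$

The minimization can therefore be restricted to the compact set $\sum_jc_j=\operatorname{tr}\Omega\le L$. This gives attainment and continuity. Taking $\Omega=0$ gives the upper bound, and (a) gives the zero set.

(d) Let $(c,V)$ be optimal for $B$. Put $M=\operatorname{diag}(\sqrt c)B$, $M'=\operatorname{diag}(\sqrt c)B'$ and $r=\max_j\|b_j-b'_j\|\le2$. Then $\|M-M'\|_F^2\le Lr^2$ and $\|VK^{1/2}-M\|_F^2\le2d(B,K)\le L$. Hence
$$d(B',K)\le D(V,M';K)\le d(B,K)+Lr+Lr^2/2.$$
Exchanging $B$ and $B'$ concludes the proof. ∎

### A.2 A decomposition of the loss

An invertible linear change of a view is absorbed by $W^i$ and shifts the loss by a constant. We may thus assume that $x^i$ equals $(K^i)^{1/2}s$ plus standard Gaussian noise.

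Let $V^i=\operatorname{diag}(\lambda^i_j/\sqrt{v_j})W^i$, with rows $u_j^{i\top}$. Set
$$g^i_j=(K^i)^{1/2}u^i_j,\qquad\beta_j=\sum_i\lambda^i_jg^i_j,\qquad\nu_j=\sum_i(\lambda^i_j)^2\|u^i_j\|^2.$$
Given $s$, the variable $t_j=\tilde s_j/\sqrt{v_j}=\sum_i\lambda^i_ju_j^{i\top}x^i$ has law $\mathcal N(\beta_j^\top s,\nu_j)$. In particular $\beta_j\in\mathbb Rb_j$. Since $\sum_i(\lambda^i_j)^2=1$, every vector $a$ satisfies

$$\sum_i\|g^i_j-\lambda^i_ja\|^2=\sum_i\|g^i_j-\lambda^i_j\beta_j\|^2+\|\beta_j-a\|^2. \tag{7}$$

Using (7) with $a=0$, twice the quadratic term of source $j$ in (2) is
$$\sum_i\mathbb E(u_j^{i\top}x^i)^2-\mathbb Et_j^2=\sum_i\|g^i_j-\lambda^i_j\beta_j\|^2+\sum_i\|u^i_j\|^2-\nu_j.$$
Let $M^i$ have rows $\lambda^i_j\beta_j^\top$, and put $D^i=D(V^i,M^i;K^i)$. Let $f_j(t)=\sqrt{v_j}\,(\delta_j*\mathcal N(0,v_j))(\sqrt{v_j}\,t)$, which is a probability density. We fix the additive constant in (2) so that

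$$\mathcal L=\sum_iD^i+\sum_jS_j,\qquad S_j=-\mathbb E\log f_j(t_j)-\tfrac12\log2\pi-\tfrac12\nu_j. \tag{8}$$

## B Proofs

### B.1 Proof of Proposition 1

(i) Gibbs' inequality, applied given $s$, yields $-\mathbb E\log f_j(t_j)\ge\frac12\log(2\pi e\nu_j)$. By convexity of $\psi$,
$$S_j\ge-\tfrac12\psi(\nu_j)\ge-\tfrac12\sum_i(\lambda^i_j)^2\psi(\|u^i_j\|^2).$$
Let $\ell_i=\max_j(\lambda^i_j)^2$, so that $\ell_i\le1$ and $\sum_i\ell_i\le k$. By (5) and (8),
$$\mathcal L\ge\sum_i(1-\ell_i)D^i.$$
Since $M^{i\top}M^i\in\mathcal C(B(\theta))$, Lemma 1(a) gives $D^i\ge d(B(\theta),K^i)$. Substituting this and using $d(B,K^i)\le\frac12\log|I+K^i|$ proves (i).

(ii) Choose the stated weights and $v_j=3/(2T_j)$. Let $V^i$ minimize $D(\cdot,\operatorname{diag}(\sqrt{c^i})B;K^i)$, which determines $W^i$. Put $r_j=\|\beta_j-\sqrt{T_j}\,b_j\|$. By (7),
$$\sum_iD^i=\sum_i\Delta\Big(\sum_jc^i_jb_jb_j^\top,K^i\Big)-\frac12\sum_jr_j^2.$$
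The density $f_j$ is at least half the density of $\mathcal N(0,1+T_j)$. Also $\|\beta_j\|^2\le(\sqrt{T_j}+r_j)^2\le(1+T_j)(1+r_j^2)$. Therefore
$$S_j\le\log2+\tfrac12\log(1+T_j)+\frac{\|\beta_j\|^2+\nu_j}{2(1+T_j)}-\frac{\nu_j}2\le2+\tfrac12\log(1+T_j)+\tfrac12r_j^2.$$
The terms $r_j^2$ cancel in (8). ∎

### B.2 Proof of Proposition 2

Write $\hat B_m=B(\hat\theta_m)$.

**Reduction to $F_m$.** Take a minimizer of $F_m$ and optimal coefficients $c^i_j$ for it. By Lemma 1(c), their total is at most $T=k\sum_i(1+\|K^i\|)=O_P(m)$. Add $\tau=2\mu^2T+1/m$ to each coefficient. Once $m\mu^2\le\frac12$, we have $\mu^2(T+m\tau)\le\tau$, so the resulting weights respect the floor.

By Lemma 1(b), the sum of the divergences grows by at most $mk\tau/2=o_P(\sqrt m)$. The logarithmic terms in Proposition 1 are $O_P(\log m)$. Its two parts then give

$$F_m(\hat B_m)\le\min F_m+o_P(\sqrt m). \tag{9}$$

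**Fluctuations.** Let $\Phi(B)=\mathbb E\,d(B,K)$. It is continuous, and we let $\mathcal M\subset\mathcal B$ be its compact set of minimizers.

A family of square integrable functions that is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant, is Donsker (van der Vaart, 1998, Example 19.7). By Lemma 1(c,d), $Z_m=(F_m-m\Phi)/\sqrt m$ thus converges in law, in the uniform norm, to a continuous centered Gaussian process $Z$ with the covariance of $d(\cdot,K)$.

**Uniqueness of the minimizer of $Z$ on $\mathcal M$.** For a unit vector $b$, Lemma 1(c) shows that

$$d(B,bb^\top)=0\iff b=\pm b_j\text{ for some }j. \tag{10}$$

The rows of any $B\in\mathcal M$ span $k$ distinct lines. Otherwise, replace a repeated row by a new direction $b$. The cone grows, so $d(B,\cdot)$ does not increase anywhere, and by (10) it strictly decreases near $bb^\top$. As $K$ has full support, $\Phi$ would strictly decrease.

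Let $B\ne B'$ in $\mathcal M$. Their sets of lines differ, so by (10) the continuous functions $d(B,\cdot)$ and $d(B',\cdot)$ differ. They have the same mean, hence
$$\operatorname{Var}\big(Z(B)-Z(B')\big)=\mathbb E\big(d(B,K)-d(B',K)\big)^2>0.$$
A continuous Gaussian process on a compact metric space, all of whose increments between distinct points have nonzero variance, almost surely has a unique minimizer (Kim & Pollard, 1990, Lemma 2.6). Let $B^*$ be the minimizer of $Z$ on $\mathcal M$.

**Convergence.** By (9),
$$\sqrt m\,\big(\Phi(\hat B_m)-\min\Phi\big)+Z_m(\hat B_m)\le\min_{\mathcal M}Z_m+o_P(1).$$
The first term is nonnegative, and the pairs $(\hat B_m,Z_m)$ are tight. Any subsequential limit $(\hat B,Z)$ therefore satisfies $\hat B\in\mathcal M$ and $Z(\hat B)\le\min_{\mathcal M}Z$ almost surely. So $\hat B=B^*$, and $\hat B_m$ converges in law to $B^*$.

**Invariance.** For orthogonal $Q$ we have $d(BQ,K)=d(B,QKQ^\top)$. Thus $\mathcal MQ=\mathcal M$, and $B\mapsto Z(BQ)$ has the law of $Z$. It follows that $B^*Q$ has the law of $B^*$. A random signed row of $B^*$ is then rotation invariant, hence uniform. The bound on correlations follows from (3). ∎

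### B.3 Proof of Proposition 3

Use $B_0$ and the true coefficients in Proposition 1(ii). The floor is respected because $c^i_j/T_j\ge\kappa/m$, and all the divergences vanish. With part (i), this gives $F_m(\hat B_m)=o_P(m)$. As in B.2, $F_m/m\to\Phi$ uniformly in probability, so $\Phi(\hat B_m)\to0$ in probability.

By compactness, it suffices to show that $\Phi(B)=0$ implies $B=B_0$. If $\Phi(B)=0$, then $\mathcal C(B)$ contains the support of $K$. This support spans the $k$-dimensional space of matrices $B_0^\top\Lambda B_0$ with $\Lambda$ diagonal. The $k$ matrices $b_jb_j^\top$ must then be a basis of that space. Its rank-one elements are those where $\Lambda$ has a single nonzero entry, so $B=B_0$ in $\mathcal B$. ∎

### B.4 Finite samples

The density $\delta$ lies between $\frac12$ and $2$ times that of $\mathcal N(0,\frac32)$. Replacing it by this Gaussian changes the expected and empirical losses by at most $k\log2$ each. Up to a constant, they become $\frac12\operatorname{tr}(P_\theta C)-\frac12\log|P_\theta|$ and the same expression with $\hat C$. Here $P_\theta$ is a precision matrix, and $C,\hat C$ are the true and empirical second moments of the stacked views.

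The views are a linear image of $s$ and $mk$ standard Gaussian variables. The empirical second moment of that vector is within $\tau=O_P(\sqrt{m/n})$ of the identity in operator norm. This follows from the usual Gaussian bound for the noise block, and from the expected squared Frobenius norm for the other blocks. Thus $(1-\tau)C\preceq\hat C\preceq(1+\tau)C$.

Multiplying all the $W^i$ by $\sqrt{1\pm\tau}$ multiplies $P_\theta$ by $1\pm\tau$, and changes neither the weights nor $B(\theta)$. Take any $\theta$ within $O(1)$ of the empirical infimum, and rescale it by $\sqrt{1-\tau}$. It is then within
$$\frac{mk}2\log\frac{1+\tau}{1-\tau}+O(1)=o_P(\sqrt m)$$
of $\inf\mathcal L$, so it is an approximate minimizer. ∎

### B.5 Proof of Proposition 4

Suppose that such a sequence exists, and reorder the outputs so that $\Gamma$ is diagonal. Write $\gamma=\Gamma_{aa}$, $v=v_a$ and $p^i=(\lambda^i_a)^2$. Let $c^i\to\gamma e_a$ be row $a$ of $W^iA^i$, so that $y^i_a=c^{i\top}(s+n^i)$.

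For $r\in\{\frac12,\frac32\}$, let $\pi_r(t)$ be the posterior weight of $\mathcal N(0,v+r)$ in the mixture $\delta*\mathcal N(0,v)$. Then
$$\phi_v'(t)=t\sum_r\frac{\pi_r(t)}{v+r},\qquad\phi_v''(t)=\sum_r\frac{\pi_r(t)}{v+r}-\tau^2t^2\pi_{1/2}(t)\pi_{3/2}(t),$$
where $\tau=\frac1{v+1/2}-\frac1{v+3/2}\le\frac43$. Since $\pi_{1/2}(t)\le\sqrt3e^{-\tau t^2/2}$, we get $|\phi_v''|\le2$ for all $v$.

**Scaling.** Multiply all the $c^i$ by $\alpha$ and $v$ by $\alpha^2$. Up to a constant, the loss becomes $-\mathbb E\log\sum_r\mathcal N(\tilde s_a;0,v+r/\alpha^2)$. Stationarity at $\alpha=1$ gives
$$\sum_r\frac r{v+r}\,\mathbb E\Big[\pi_r(\tilde s_a)\frac{\tilde s_a^2}{v+r}\Big]=\sum_r\frac r{v+r}\,\mathbb E\,\pi_r(\tilde s_a).$$
The two factors $r/(v+r)$ are within a ratio $3$ of each other. Hence $\chi:=\mathbb E[\phi_v'(\tilde s_a)\tilde s_a]\le3$.

**Translation.** Add the same vector to all the $c^i$. Since $\sum_ip^i(y^i_a-\tilde s_a)=0$, only the noise contributes to the derivative of the quadratic term. Stationarity gives
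$$\frac{\varepsilon^2}v\sum_ip^i(1-p^i)N_0^ic^i=\sum_i(W^iA^i)^{-1}e_a-\mathbb E\Big[\phi_v'(\tilde s_a)\Big(s+\sum_ip^in^i\Big)\Big].$$
Now $\tilde s_a\to\gamma s_a$ and $n^i\to0$ in $L^2$, and $\phi'_v$ is odd and $2$-Lipschitz. The sources being independent and centered, the right-hand side equals $\gamma^{-1}(m-\chi)e_a+o(1)$. Its coordinate $b$ tends to zero, while its coordinate $a$ stays away from zero because $m-\chi\ge1$.

The left-hand side is a nonnegative combination of the vectors $N_0^ic^i\to\gamma N_0^ie_a$. Their coordinates $b$ have nonzero limits of a common sign. All the coefficients must therefore tend to zero, and so must coordinate $a$. This is a contradiction. ∎

### B.6 Proof of Proposition 5

Let $G(t)=\mathbb E\phi_0(\sqrt t\,\zeta)$, with $\zeta$ standard normal. We have $\phi_0(\sqrt t)=-\log(c_1e^{-t}+c_2e^{-t/3})$ with $c_1,c_2>0$. Hence $G'$ is continuous and strictly decreasing, with values in $(\frac13,1)$. For any vector $w$ and any independent $g\sim\mathcal N(0,t)$,

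$$\mathbb E\phi_0(w^\top s+g)=\mathbb E\,G\Big(\sum_lw_l^2\xi_l+t\Big). \tag{11}$$

**The limiting noise criterion.** The function $\bar\Delta(\Omega)=\mathbb E\Delta(\Omega,K)$ is strictly convex and invariant under orthogonal conjugation. Averaging over conjugations strictly decreases it unless $\Omega$ is scalar. By (6) and Fatou's lemma, $\bar\Delta(tI)\to\infty$ as $t\to\infty$. Since $h(t)\ge\sqrt t$, we have $\bar\Delta(tI)<\bar\Delta(0)$ for small $t>0$. So $\bar\Delta$ has a unique minimizer $\omega I$, with $\omega>0$.

**Whitening.** With frozen noise levels, $V^i=W^i$ and $M^i=M:=\mathbb E[\tilde ss^\top]$. Up to a constant, (8) reads

$$\mathcal L'=\sum_iD^i-\frac1{2m}\sum_i\|W^i\|_F^2+\sum_j\mathbb E\phi_{1/m}(\tilde s_j). \tag{12}$$

By (5) and $\phi_v\ge0$, we have $\mathcal L'\ge(1-\frac2m)\sum_iD^i-k\log2$. In particular, minimizers exist for $m\ge3$.

As a competitor, let $W^i$ minimize $D(\cdot,\sqrt\omega I;K^i)$. By (7), almost surely,
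$$\sum_iD^i+\frac m2\|M-\sqrt\omega I\|_F^2=\sum_i\Delta(\omega I,K^i)=m\bar\Delta(\omega I)+o(m).$$
The noise in $\tilde s$ has covariance $m^{-2}\sum_iW^iW^{i\top}$, which tends to zero by (5). So $\tilde s$ is bounded in $L^2$, and the last sum in (12) is bounded.

Consequently, a minimizer satisfies
$$\frac1m\sum_i\Delta(M^\top M,K^i)\le\frac1m\sum_iD^i\le\bar\Delta(\omega I)+o(1).$$
The convex functions $\frac1m\sum_i\Delta(\cdot,K^i)$ converge almost surely to $\bar\Delta$, uniformly near $\omega I$. Hence $M^\top M\to\omega I$. By (5), the noise in $\tilde s$ again tends to zero.

**Rotation.** Take a subsequence along which $M\to\sqrt\omega\,Q$, with $Q$ orthogonal. Replacing each $W^i$ by $Q^\top W^i$ leaves the first two terms of (12) unchanged. Moreover $\tilde s\to\sqrt\omega\,Qs$ in $L^2$, and $\phi_{1/m}\to\phi_0$ locally uniformly, with uniformly quadratic growth. Minimality and (11) give
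$$\sum_j\mathbb E\,G\Big(\omega\sum_lQ_{jl}^2\xi_l\Big)\le\sum_l\mathbb E\,G(\omega\xi_l).$$
The matrix $(Q_{jl}^2)$ is doubly stochastic, so concavity gives the reverse inequality. It is strict if some row has two nonzero entries, because independent non-constant variables are not almost surely equal. So $Q$ is a signed permutation. ∎

### B.7 Proof of Proposition 6

**Reduction to a problem that does not involve $m$.** For every vector $a$, completing the square gives
$$\prod_i|W^i|\,\mathcal N(y^i;a,\Sigma^i)=q(x)\,\mathcal N(\tilde s;a,\bar\Sigma),$$
where $q$ depends on $x$ only through the differences $y^i-y^1$, and not on $a$. These differences and $\tilde s$ form a system of linear coordinates. Hence $q(x)p(\tilde s)$ is a probability density for every density $p$. Up to a constant, $\mathcal L_{\rm full}=-\mathbb E\log q(x)+\sum_j\mathbb E\phi_0(\tilde s_j)$.

Take $p=\mathcal N(0,\operatorname{Cov}\tilde s)$. Then $q(x)p(\tilde s)$ is a centered Gaussian density, whose cross-entropy is at least $\frac12\log|2\pi e\operatorname{Cov}x|$. For a constant $c_0$ that does not depend on the parameters, we obtain

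$$\mathcal L_{\rm full}\ge c_0+\sum_j\mathbb E\phi_0(\tilde s_j)-\tfrac12\log|\operatorname{Cov}\tilde s|. \tag{13}$$

For any invertible $U$, the choice $W^i=U(A^i)^{-1}$, $\Sigma^i=UN^iU^\top$ gives $\tilde s=Uz$. It achieves equality in (13), because the Gaussian density then has covariance $\operatorname{Cov}x$.

The Gaussian vectors $n^i-\bar n$ are uncorrelated with $\bar n$, hence jointly independent of $(s,\bar n)$. For any parameters we can thus write $\tilde s=Uz+g$, with $g$ centered Gaussian and independent of $(s,\bar n)$. Put $S=UNU^\top+\operatorname{Cov}g$. By (11), the right-hand side of (13) is $c_0+J(U,S)$, where
$$J(U,S)=\sum_j\mathbb E\,G\Big(\sum_lU_{jl}^2\xi_l+S_{jj}\Big)-\tfrac12\log|UU^\top+S|.$$
We minimize $J$ under the constraint $S\succeq UNU^\top$. Since $G(t)\ge G(0)+t/3$, $J$ has compact sublevel sets in $\{S\succeq0\}$, so minimizers exist.

**The case $N=0$.** Put $\xi_0=1$. For $0\le l\le k$, define $\alpha_l>0$ by

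$$\tfrac12\log\alpha_l=\min_{\gamma>0}\big[\mathbb E\,G(\gamma^2\xi_l)-\log\gamma\big]. \tag{14}$$

Then $\mathbb E\,G(t\xi_l/\alpha_l)\ge\frac12\log t$ for all $t>0$. Strict concavity gives $\alpha_l<\alpha_0$ for $l\ge1$.

Let $P=\operatorname{diag}(\alpha_1,\dots,\alpha_k)$ and $X=UPU^\top+\alpha_0S$, which is positive definite wherever $J$ is finite. The argument of $G$ in the $j$-th term of $J$ is a convex combination of the variables $X_{jj}\xi_l/\alpha_l$, $0\le l\le k$. That term is therefore at least $\frac12\log X_{jj}$, and strictly larger if row $j$ of $U$ has two nonzero entries. By Hadamard's inequality,
$$2J\ge\log|X|-\log|UU^\top+S|.$$
Let $Y=X^{-1/2}UP^{1/2}$ and $H=\alpha_0P^{-1}-I\succ0$. Then $I-YY^\top=\alpha_0X^{-1/2}SX^{-1/2}\succeq0$, and
$$\frac{|UU^\top+S|}{|X|}=\alpha_0^{-k}|I+YHY^\top|=\alpha_0^{-k}|I+H^{1/2}Y^\top YH^{1/2}|\le\alpha_0^{-k}|I+H|=\frac1{|P|}.$$
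Equality requires $Y$ to be orthogonal, that is, $S=0$.

So $2J\ge\log|P|$. The minimizers are exactly the pairs with $S=0$ and, up to the order and signs of the rows, $U=\operatorname{diag}(\gamma_l)$, where $\gamma_l$ attains (14).

Stationarity in (14) gives $2\gamma_l^2\,\mathbb E[\xi_lG'(\gamma_l^2\xi_l)]=1$. Since $G'$ is strictly decreasing, $\xi_l$ and $G'(\gamma_l^2\xi_l)$ have negative covariance. Hence

$$\rho_l:=2\gamma_l^2\,\mathbb E\,G'(\gamma_l^2\xi_l)>1. \tag{15}$$

**Exact weights.** Take any sequence $N\to0$ with constrained minimizers $(U,S)$. For a minimizer $(U_0,0)$ of the previous case, $J(U,S)\le J(U_0,U_0NU_0^\top)\to\frac12\log|P|$. By compactness, along a subsequence and up to order and signs, $(U,S)\to(\operatorname{diag}(\gamma_l),0)$ with $\gamma_l$ attaining (14).

The gradient of $J$ in $S$ is continuous. At this limit it equals $\operatorname{diag}\big((\rho_l-1)/(2\gamma_l^2)\big)$, which is positive definite by (15). Far enough along the subsequence, moving $S$ along the segment to $UNU^\top$ would thus strictly decrease $J$, unless $S=UNU^\top$ already.

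So, for small $\|N\|$, every constrained minimizer has $S=UNU^\top$ with $U$ invertible. By the equality case of (13), $\mathcal L_{\rm full}$ attains its minimum. Each of its minimizers yields a constrained minimizer of $J$, and hence has $g=0$, that is, $\tilde s=Uz$.

**Bias.** Along the same subsequence, $U$ is a stationary point of $U\mapsto J(U,UNU^\top)$:
$$2\,\mathbb E\Big[G'\Big(\sum_{l'}U_{jl'}^2\xi_{l'}+(UNU^\top)_{jj}\Big)\big(U_{jl}\xi_l+(UN)_{jl}\big)\Big]=(U^{-1})_{lj}.$$
Let $r=\max_{j\ne l}|U_{jl}|$ and take $j\ne l$. By dominated convergence and the independence of $\xi_j$ and $\xi_l$, the left-hand side is $\rho_jU_{jl}/\gamma_j^2+o(r)+O(\|N\|)$. The right-hand side is $-U_{lj}/(\gamma_j\gamma_l)+o(r)$. Therefore
$$\rho_j\frac{U_{jl}}{\gamma_j}+\frac{U_{lj}}{\gamma_l}=o(r)+O(\|N\|).$$
The equations for $(j,l)$ and $(l,j)$ form a linear system with determinant $\rho_j\rho_l-1>0$. Hence $r=O(\|N\|)$.

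Output $j$ is then proportional to $(e_j+w)^\top(s+\bar n)$, with $w_j=0$ and $\|w\|=O(\|N\|)$. It follows that
$$1-\operatorname{corr}^2(\tilde s_j,s_j)=1-\frac1{1+\|w\|^2+(e_j+w)^\top N(e_j+w)}=\mathcal E_j+O(\|N\|^2).$$
This bound holds along a subsequence of every sequence $N\to0$, for every choice of minimizers. It therefore holds uniformly for small $\|N\|$. Since $J$ depends only on the law of $s$, so do $\eta$ and $C$. ∎
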